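# A Short Proof of the Greedy Guarantee for Approximately Supermodular Minimization Subject to Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy search builds a control schedule by repeatedly adding the admissible action that lowers the cost the most. Chamon, Amice, and Ribeiro showed that it achieves a fraction $\alpha/(\alpha+P)$ of the optimal cost reduction when the cost is $\alpha$-supermodular and the constraints are an intersection of $P$ matroids. Existing proofs of such guarantees assign the elements of an optimal solution to the iterations of the algorithm through a partition, an ordering, or a sequence of exchanges. This note proves the theorem without constructing an assignment. It considers the lowest cost reached by joining the greedy solution with a feasible set of at most $k$ elements, and it bounds how this number changes with $k$ by deleting a single element. The proof starts from the matroid axioms and covers every $\alpha\ge 0$, every $P\geq 1$, and every tie-breaking rule.

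## I. INTRODUCTION

Limits on power and communication often force a controller to use only a few of its actuators at a time. Finding the best schedule is intractable in general, so schedules are commonly built greedily. To certify this practice, Chamon, Amice, and Ribeiro [1, Thm. 1] proved that greedy search is $\alpha/(\alpha+P)$-optimal for monotone $\alpha$-supermodular objectives over an intersection of $P$ matroids. The case $\alpha=1$ is due to Fisher, Nemhauser, and Wolsey [2], and related guarantees for approximate diminishing returns appear in [3]–[5]. Under the weaker hypothesis of a bounded submodularity ratio, greedy search has no constant guarantee even for one matroid [6], [7].

The usual proofs decide which greedy iteration pays for each element of an optimal solution. In [2], these elements are grouped by when the algorithm discards them. The groups are then combined through a linear programming inequality that requires decreasing greedy gains. Calinescu, Chekuri, Pál, and Vondrák [8, App. B] instead work backward from the last iteration to partition the optimum into blocks of at most $P$ elements, and [1] relies on a partition of the same kind. Gatmiry and Gomez-Rodriguez [4, Thm. 9] give a short proof for one matroid by listing the optimal elements in the order in which the algorithm examines them, and they note that it extends to $P$ matroids. A further approach turns the optimum into the greedy solution through a sequence of feasible exchanges [9], [10].

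Each of these arguments builds an auxiliary object along the run of the algorithm and must verify that it stays consistent from one iteration to the next. In this note, we show that this part of the work can be dropped. After stating the problem (Section II), we prove the classical counting lemma for matroid intersections (Section III-A) and recall $\alpha$-supermodularity (Section III-B). We then obtain the theorem from one inequality for an optimal value function (Section III-C). We close with its use in scheduling and a caution about the separate estimate of $\alpha$ given in [1] (Section IV).

**Remark 1.** The theorem is that of [1], and the counting lemma goes back to [2], [11], [12]. The closest earlier argument is [8, App. B], which also removes, from a large feasible set, elements that the algorithm could have chosen. What is new here, to our knowledge, is the use of the value function (5) and the bound (6) in place of the assignment.

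## II. PROBLEM FORMULATION

Let $\mathcal E$ be a finite set, such as a set of actuator–time pairs, and let $f:2^{\mathcal E}\to\mathbb R$ be a cost. We assume that $f$ is *normalized*, i.e., $f(\emptyset)=0$, and *monotone decreasing*, i.e., $f(\mathcal A)\ge f(\mathcal B)$ whenever $\mathcal A\subseteq\mathcal B$. The gain from adding $x$ to $\mathcal A$ is

$$
\Delta_x f(\mathcal A)=f(\mathcal A)-f(\mathcal A\cup\{x\})\ge 0 .
$$

Given families $\mathcal I_1,\dots,\mathcal I_P$ of subsets of $\mathcal E$, with $P\ge1$, the problem is to find

$$
\mathcal X^\star\in\operatorname*{argmin}_{\mathcal X\in\mathcal I} f(\mathcal X),
\qquad
\mathcal I=\bigcap_{p=1}^P\mathcal I_p . \tag{1}
$$

Greedy search starts from $\mathcal G_0=\emptyset$. Call $x$ *available at step $t$* if $x\notin\mathcal G_t$ and $\mathcal G_t\cup\{x\}\in\mathcal I$. The algorithm forms $\mathcal G_{t+1}$ by adding an available element of largest gain, with ties broken arbitrarily. It stops at the first step $T$ at which nothing is available. Hence $|\mathcal G_t|=t$ and, for $t<T$,

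$$
\Delta_x f(\mathcal G_t)\le f(\mathcal G_t)-f(\mathcal G_{t+1})
\quad\text{for every $x$ available at step $t$.} \tag{2}
$$

## III. WHY IS GREEDY SEARCH NEAR-OPTIMAL?

The answer uses one property of the constraints and one of the objective. Every large feasible set contains an available element (Section III-A), and the gain of that element cannot grow much when others are added (Section III-B).

### A. Matroids

**Definition 1.** The pair $(\mathcal E,\mathcal I_p)$ is a *matroid* if

1. $\emptyset\in\mathcal I_p$;
2. every subset of a member of $\mathcal I_p$ is in $\mathcal I_p$;
3. whenever $\mathcal A,\mathcal B\in\mathcal I_p$ and $|\mathcal A|<|\mathcal B|$, some $x\in\mathcal B\setminus\mathcal A$ satisfies $\mathcal A\cup\{x\}\in\mathcal I_p$.

From now on, each $(\mathcal E,\mathcal I_p)$ is a matroid. In particular, subsets of feasible sets are feasible.

**Lemma 1.** *For $0\le t\le T$, every $\mathcal X\in\mathcal I$ with $|\mathcal X|>Pt$ contains an element available at step $t$.*

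*Proof.* Let $\mathcal N_p=\{x\in\mathcal X : x\in\mathcal G_t \text{ or } \mathcal G_t\cup\{x\}\notin\mathcal I_p\}$. This set is in $\mathcal I_p$ by axiom 2, so axiom 3 forces $|\mathcal N_p|\le|\mathcal G_t|=t$. Hence some element of $\mathcal X$ lies in none of $\mathcal N_1,\dots,\mathcal N_P$, and that element is available. ∎

### B. $\alpha$-supermodularity

**Definition 2.** For $\alpha\ge0$, the function $f$ is *$\alpha$-supermodular* if

$$
\alpha\,\Delta_x f(\mathcal B)\le\Delta_x f(\mathcal A)
\quad\text{for all }\mathcal A\subsetneq\mathcal B\subseteq\mathcal E\text{ and }x\in\mathcal E\setminus\mathcal B. \tag{3}
$$

Ordinary supermodularity is the case $\alpha=1$. We require (3) only for proper inclusions, so the values $\alpha>1$ allowed in [1] are also meaningful.

### C. The near-optimality certificate

We can now state the main theorem of [1].

**Theorem 1.** *Let $\mathcal I$ be an intersection of $P$ matroids and let $f$ be normalized, monotone decreasing, and $\alpha$-supermodular. Then every greedy solution of (1) satisfies*

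$$
f(\mathcal G_T)\le\frac{\alpha}{\alpha+P}\,f(\mathcal X^\star). \tag{4}
$$

Since $f$ is non-positive, (4) says that greedy search obtains at least a fraction $\alpha/(\alpha+P)$ of the best possible cost reduction. To prove it, we ask how much $\mathcal G_T$ could be improved by joining it with a feasible set of at most $k$ elements. The union itself need not be feasible.

*Proof.* For integers $k\ge0$, define the non-increasing sequence

$$
h(k)=\min\{f(\mathcal G_T\cup\mathcal X):\mathcal X\in\mathcal I,\ |\mathcal X|\le k\}. \tag{5}
$$

We claim that

$$
\alpha\,[h(k)-h(k+1)]\le f(\mathcal G_t)-f(\mathcal G_{t+1})
\quad\text{whenever } t<T \text{ and } k\ge Pt. \tag{6}
$$

The right side is non-negative, so we may assume $h(k)>h(k+1)$. A set $\mathcal X$ attaining $h(k+1)$ then has $k+1>Pt$ elements. By Lemma 1, one of them, $x$, is available at step $t$. Let $\mathcal B=\mathcal G_T\cup(\mathcal X\setminus\{x\})$. Then $f(\mathcal B)\ge h(k)>h(k+1)=f(\mathcal B\cup\{x\})$, and in particular $x\notin\mathcal B$. Since $\mathcal G_t\subsetneq\mathcal G_T\subseteq\mathcal B$, inequalities (3) and (2) give

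$$
\alpha\,[h(k)-h(k+1)]
\le\alpha\,\Delta_x f(\mathcal B)
\le\Delta_x f(\mathcal G_t)
\le f(\mathcal G_t)-f(\mathcal G_{t+1}),
$$

which proves (6).

Sum (6) over $k=0,\dots,PT-1$ with $t=\lfloor k/P\rfloor$. Each $t<T$ occurs $P$ times and both sides telescope, so

$$
\alpha\,[h(0)-h(PT)]\le-P f(\mathcal G_T).
$$

Here $h(0)=f(\mathcal G_T)$. Nothing is available at step $T$, so Lemma 1 gives $|\mathcal X^\star|\le PT$ and hence $h(PT)\le f(\mathcal G_T\cup\mathcal X^\star)\le f(\mathcal X^\star)$. Therefore $(\alpha+P)f(\mathcal G_T)\le\alpha f(\mathcal X^\star)$. ∎

**Remark 2.** The simplification comes from the minimum in (5). When the elements of a fixed optimum are charged to iterations, the choices interact: an element charged to an early step may be the only one still available at a later step. Earlier proofs handle this with a reverse induction [8], an examination order with a span invariant [4], or an exchange lemma that repairs feasibility at each step [9], [10]. They must then expand the objective along the object they have built. In (6), each $k$ is treated on its own. The minimizers for different $k$ need not be nested or otherwise related, because only their values are added. Thus the construction, its invariant, and the expansion along it are all unnecessary, and $\mathcal X^\star$ enters only in the final comparison.

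## IV. NEAR-OPTIMAL INPUT SCHEDULING

In the scheduling problem of [1], $\mathcal E$ consists of the actuator–time pairs of a linear system. Let $V^\star(\mathcal S)$ be the optimal linear-quadratic-Gaussian (LQG) cost when only the inputs in $\mathcal S$ may be used. The objective $J(\mathcal S)=V^\star(\mathcal S)-V^\star(\emptyset)$ is normalized. It is also monotone decreasing, since an added input can be held at zero. Theorem 1 therefore certifies greedy schedules under $P$ matroid constraints with any $\alpha$ for which $J$ satisfies (3).

**Remark 3.** Estimating this $\alpha$ from the system matrices is a separate question, and the estimate in [1, Prop. 7] does not hold as stated. Its derivation applies a bound for a fixed base matrix to a Riccati matrix that varies with the schedule. The appendix gives a two-state counterexample. Theorem 1 is unaffected, but we make no claim about the explicit constant in [1, Cor. 2], which is derived from that estimate.

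## V. CONCLUSION

We proved the $\alpha/(\alpha+P)$ guarantee for greedy $\alpha$-supermodular minimization over $P$ matroids directly from the definitions. Up to the factor $\alpha$, each greedy gain bounds $P$ consecutive decrements of one optimal value function, and adding these bounds gives the theorem. Finding a correct and useful explicit bound on $\alpha$ for the LQG cost is left to future work.

## APPENDIX: THE EXAMPLE IN REMARK 3

This appendix is not used in the proof of Theorem 1.

Consider the system $x_{k+1}=A_kx_k+\sum_{i\in\mathcal S\cap\mathcal V_k}b_iu_i+w_k$ in $\mathbb R^2$ for $k=0,1,2$, where $\mathcal V_k$ is the set of inputs at time $k$. Take unit state and input weights, and let $x_0\sim\mathcal N(0,I)$ and $w_k\sim\mathcal N(0,W_k)$ be independent. The standard LQG solution [13] is

$$
V^\star(\mathcal S)=\operatorname{Tr}\mathbf P_0+\sum_{k=0}^{2}\operatorname{Tr}(W_k\mathbf P_{k+1}),
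$$

where $\mathbf P_3=I$ and

$$
\mathbf P_k=I+A_k^{\top}\Big(\mathbf P_{k+1}^{-1}+\sum_{i\in\mathcal S\cap\mathcal V_k}b_ib_i^{\top}\Big)^{-1}A_k .
$$

For $0<\varepsilon\le1$, choose

$$
A_0=A_2=I,\quad A_1=\operatorname{diag}(1,\varepsilon),\quad
W_0=\operatorname{diag}(\varepsilon^2,1),\quad W_1=\varepsilon^2I,\quad W_2=I.
$$

Let $\mathcal V_0=\emptyset$, $\mathcal V_1=\{y\}$, and $\mathcal V_2=\{z\}$, with $b_y=(1,1)^\top$ and $b_z=(0,1)^\top$.

The weighting matrices in [1, Prop. 7] are $A_0A_0^\top=I$ and $A_1W_0A_1^\top=A_2W_1A_2^\top=\varepsilon^2I$. Being multiples of the identity, they cancel from its bound. The proposition thus asserts (3) for $J$ with

$$
\alpha=\min_{k=0,1,2}\frac{\lambda_{\min}\big[\mathbf P_{k+1}^{-1}(\emptyset)\big]}
{\lambda_{\max}\big[\mathbf P_{k+1}^{-1}(\mathcal E)+\sum_{i\in\mathcal V_k}b_ib_i^\top\big]}
\ge\frac{1/3}{1+2}=\frac19 ,
$$

where we used $I\preceq\mathbf P_{k+1}\preceq3I$ and $\|b_i\|^2\le2$.

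To compute the actual gains, note that $\mathbf P_2=\operatorname{diag}(2,c)$, with $c=3/2$ if $z\in\mathcal S$ and $c=2$ otherwise. Write $\mathbf P_1=I+A_1MA_1$, so that $M=(\mathbf P_2^{-1}+b_yb_y^\top)^{-1}$ if $y\in\mathcal S$ and $M=\mathbf P_2$ otherwise. Up to an additive constant independent of $\mathcal S$,

$$
V^\star(\mathcal S)=(1+\varepsilon^2)M_{11}+2\varepsilon^2M_{22}+\varepsilon^2c ,
$$

with the following values.

| $\mathcal S$ | $M_{11}$ | $M_{22}$ | $c$ |
|---|---|---|---|
| $\emptyset$ | $2$ | $2$ | $2$ |
| $\{z\}$ | $2$ | $3/2$ | $3/2$ |
| $\{y\}$ | $6/5$ | $6/5$ | $2$ |
| $\{y,z\}$ | $10/9$ | $1$ | $3/2$ |

Hence $\Delta_zJ(\emptyset)=3\varepsilon^2/2$, whereas $\Delta_zJ(\{y\})\ge 6/5-10/9=4/45$. Any $\alpha$ satisfying (3) is therefore at most $135\varepsilon^2/8$, which is less than $1/9$ for $\varepsilon=1/20$. ∎
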